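\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ba}{\bar a}
\newcommand{\bb}{\bar b}
\newcommand{\tU}{\widetilde U}
\newcommand{\tV}{\widetilde V}
\newcommand{\tX}{\widetilde X}
\newcommand{\hU}{\widehat U}
\newcommand{\hV}{\widehat V}
\newcommand{\hX}{\widehat X}
\newcommand{\hf}{\widehat f}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Joint Dimensionality Reduction under Two Moments:\\ Exact Minimax Risk and a Sharp Sample Threshold}
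\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A response often depends on two feature vectors only through a few linear combinations of each. For Gaussian features of dimensions $n_1,n_2$ and a light-tailed response, Li and Bresler estimated these embeddings from $O((n_1+n_2)\log^6(n_1+n_2))$ samples without knowing the link function. They conjectured that Gaussianity can be relaxed. We assume only linear conditional means and second moments. For fixed rank and comparable dimensions, we construct polynomial-time estimators whose risk is arbitrarily close to the optimal risk for a low-rank matrix in Gaussian white noise, constants included. A matching lower bound for weak signals determines the minimax risk exactly. Recovery begins at $(\nu/\sigma)^2\sqrt{n_1n_2}$ samples, where $\sigma/\nu$ is the signal-to-noise ratio of one sample. We also prove a non-asymptotic bound without logarithmic factors for all ranks and dimensions.
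\end{abstract}

\section{Introduction}

Supervised dimensionality reduction looks for a few linear functions of the predictors that retain what they say about a response. When the predictors come from two sources, it is natural to reduce each source separately while using both to learn the reductions.

Li and Bresler \cite{LB} studied a response $y$ that depends on $a\in\R^{n_1}$ and $b\in\R^{n_2}$ through $U^Ta$ and $V^Tb$, where $U$ and $V$ have $r$ columns. They estimate $X=\E[yab^T]$ by the truncated singular value decomposition (SVD) of its empirical version. For Gaussian features and a response with exponential tails, their Theorem 3 bounds the error from $m$ samples at the rate
\begin{equation}\label{eq:old}
\sqrt{r(n_1+n_2)/m}\;\log m\;\log^2(n_1+n_2).
\end{equation}
They conjectured that the approach extends to features with the properties used in inverse regression \cite{Li}, such as a linear conditional mean. We prove such an extension and find the best constants. The plain SVD has to be replaced, since it can need order $n_1n_2$ samples in this generality. Let $\nu^2$ bound the second moment of $yab^T$ in every direction, and let $\sigma_r$ be the $r$-th singular value of $X$. Our results are the following.
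\begin{enumerate}
\item For all $r,n_1,n_2,m$, the error is $O(\nu\sqrt{r(n_1+n_2)/m})$. A $2r$-dimensional space that nearly contains the columns of $U$ can be found from $O((\nu/\sigma_r)^2(n_1+\sqrt{n_1n_2}))$ samples, which may be far fewer than $n_2$ (\emph{Section \ref{sec:dr}}).
\item Any polynomial estimator of logarithmic degree that is designed for Gaussian white noise can be run on data with two moments. The overhead is polynomial, and the risk grows by a factor of at most $1+o(1)$ (\emph{Section \ref{sec:transfer}}).
\item For fixed $r$ and comparable dimensions, a mean squared error of $(r+\varepsilon)\nu^2(n_1+n_2)/m$ is attainable in polynomial time, together with an explicit error for each embedding. Both are exactly minimax for weak signals, and the sample threshold is $(\nu/\sigma_r)^2\sqrt{n_1n_2}$ with constant one. This is our main result (\emph{Section \ref{sec:optimal}}).
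\end{enumerate}

Much is now known for Gaussian features. The sequel \cite{LWCB} retains \eqref{eq:old}, but Damian, Lee and Bruna \cite{DLB} obtain a linear sample size for a class of links that includes those of \cite{LB}. Precise spectral thresholds are studied in \cite{KZM,KMP}, and for two-view models in \cite{DHL}. Under second moments alone, the best efficient guarantee we know in the literature follows from Minsker's matrix estimator \cite{Minsker}. It has order $\nu\sqrt{r(n_1+n_2)\log(n_1+n_2)/m}$. Median-of-means estimators as in \cite{LM}, applied over a net, remove the logarithm in exponential time. Huang and Li \cite{HL} obtain the optimal order for a specified quadratic measurement model with independent coordinates and $4+\delta$ moments. Sharp thresholds outside the Gaussian setting are known for sampled entries \cite{BCN,SZ} and for independent heavy-tailed entries \cite{DHS}. These three papers are the closest to ours. Here the coordinates of each feature vector need not be independent or have any moment beyond the second, and we obtain the whole risk curve as well as the threshold.

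Several ideas below are borrowed. The asymmetric product of two subsamples comes from \cite{BCN}. Control of a spectrum through the second moment of a determinant comes from \cite{BCG}; see also \cite{Han,MR}. The scale $\sqrt{n_1n_2}$ appears for independent noise in \cite{CZ}. Section \ref{sec:transfer} combines Hoeffding's decomposition \cite{Hoeffding}, the generalized jackknife \cite{SGO}, and color coding \cite{AYZ}. Color coding was applied to estimation in \cite{HS,DHS}, and \cite{HS} also rounds its estimates using held-out data.

\subsection{A Low-Rank Matrix in Gaussian Noise}\label{sec:gauss}

We first recall the benchmark. Let $Y=X+\eta G$, where $X$ has fixed rank and $G\in\R^{n_1\times n_2}$ has independent $N(0,1)$ entries. Put $\beta_i=\eta^2n_i$ and $\lambda_\pm=(\sqrt{\beta_1}\pm\sqrt{\beta_2})^2$. A singular value $\theta$ of $X$ is \emph{supercritical} if $\theta^4>\beta_1\beta_2$. In that case define
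\begin{equation}\label{eq:omega}
\Lambda(\theta)=\frac{(\theta^2+\beta_1)(\theta^2+\beta_2)}{\theta^2},\qquad
\omega_i(\theta)=\frac{1-\beta_1\beta_2/\theta^4}{1+\beta_i/\theta^2}\quad(i=1,2).
\end{equation}
Otherwise set $\Lambda(\theta)=\lambda_+$ and $\omega_i(\theta)=0$. In high dimensions, $\Lambda(\theta)$ is the corresponding squared singular value of $Y$, and $\omega_1,\omega_2$ are the squared cosines between the true and observed left and right singular vectors \cite{BGN}. The best shrinkage of singular values \cite{SN,GD} incurs, for this component, the loss
\begin{equation}\label{eq:rho}
\rho(\theta)=\theta^2\bigl(1-\omega_1(\theta)\omega_2(\theta)\bigr).
\end{equation}
Elementary algebra gives $\rho(\theta)\le\beta_1+\beta_2$, with equality in the limit $\theta\to\infty$.

\subsection{Two Feature Vectors with Two Moments}\label{sec:model}

Let $a$ and $b$ be independent and centered, with identity covariances. Let $U,V$ have $r$ orthonormal columns, and write $\ba=U^Ta$, $\bb=V^Tb$. We assume that the law of $y$ given $(a,b)$ depends only on $(\ba,\bb)$, and that the conditional means are linear:
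\[
\E[a\mid\ba]=U\ba,\qquad \E[b\mid\bb]=V\bb.
\]
Our only tail assumption is that $Z=yab^T$ satisfies
\begin{equation}\label{eq:nu}
\E\langle W,Z\rangle^2\le\nu^2\fro{W}^2\qquad\text{for all }W\in\R^{n_1\times n_2}.
\end{equation}

\begin{proposition}\label{prop:model}
We have $X:=\E Z=UQV^T$, where $Q=\E[y\ba\bb^T]$. Each of the following is a valid choice of $\nu^2$:
\begin{enumerate}
\item any almost sure bound on $\E[y^2\mid a,b]$;
\item $\E[y^2(1+\norm{\ba}^2)(1+\norm{\bb}^2)]$, if $\Cov(a\mid\ba)$ and $\Cov(b\mid\bb)$ are constant;
\item $3(\E y^4)^{1/2}$, if $a$ and $b$ are Gaussian.
\end{enumerate}
\end{proposition}

The second choice is finite and independent of $n_1,n_2$ under the standing assumptions of \cite{LB}, even without light tails. Under their light-tail condition, the third is bounded independently of $r$ as well.

We observe $m$ independent samples, giving matrices $Z_1,\dots,Z_m$. Write $n=n_1+n_2$, let $s_j(\cdot)$ be the $j$-th largest singular value, and put $\sigma_j=s_j(X)$. By \eqref{eq:nu}, $\fro X\le\nu$. As in \cite{LB}, the error of an orthonormal $\hU\in\R^{n_1\times r}$ is $\fro{\tU^T\hU}$, where $\tU$ is an orthonormal basis of the complement of $U$. Its square equals $r-\fro{P_{\hU}U}^2$, where $P_{\hU}=\hU\hU^T$. The letter $C$ denotes universal constants. Running times refer to real arithmetic with the SVD as a primitive.

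\begin{proposition}\label{prop:svd}
Let $n_1\ge41$ and $1\le m\le(n_1-1)(n_2-1)/4$. There is a model with $r=\nu=\sigma_1=|y|=1$ and constant conditional covariances in which the top left singular vector $\hU$ of $\frac1m\sum_iZ_i$ satisfies $\fro{\tU^T\hU}^2\ge1/2$ with probability at least $1/4$.
\end{proposition}

\section{Dimensionality Reduction at Every Rank}\label{sec:dr}

Our first estimator needs only $r$ as a parameter.

\emph{Step 1.} Draw independent Poisson variables $m_1,m_2$ of mean $m/8$. If $m_1+m_2>m/2$, set $P=0$ and go to Step 3. Otherwise, let $A_1$ and $A_2$ be $8/m$ times the sums of the first $m_1$ and the next $m_2$ matrices $Z_i$.

\emph{Step 2.} Put $L=\lceil\log_2(2n_1/r)\rceil$. Let $P$ project onto the top $\min\{2r,n_1\}$ left singular vectors of $(A_1A_2^T)^L$.

\emph{Step 3.} Let $A_3$ be the mean of the last $\lceil m/2\rceil$ matrices. Return the best rank-$r$ approximation $\hX_{\rm pow}$ of $PA_3$, with its singular vectors $\hU,\hV$.

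\begin{theorem}\label{thm:rate}
For every $t\ge1$, with probability at least $1-t^{-2}$,
\[
\fro{(I-P)X}\le Ct\nu\sqrt{\frac{r(n_1+\sqrt{n_1n_2})}{m}},\qquad
\fro{\hX_{\rm pow}-X}\le Ct\nu\sqrt{\frac{rn}{m}}.
\]
\end{theorem}

Integrating the tail and using $\sigma_r\fro{\tU^T\hU}\le\fro{(I-P_{\hU})X}\le\fro{\hX_{\rm pow}-X}$ gives the following.

\begin{corollary}\label{cor:rate}
We have $\E\fro{\hX_{\rm pow}-X}\le C\nu\sqrt{rn/m}$. If $\sigma_r>0$, then
\[
\max\bigl\{\E\fro{\tU^T\hU},\ \E\fro{\tV^T\hV}\bigr\}\le C\frac{\nu}{\sigma_r}\sqrt{\frac{rn}{m}}.
\]
\end{corollary}

Thus Gaussianity, light tails, and all the logarithms can be removed from Theorem 3 and Corollary 3 of \cite{LB}. The next two sections replace $C$ by the exact constant.

\section{Reduction to Gaussian Noise}\label{sec:transfer}

Let $f$ be a polynomial map of degree at most $K$ from $\R^{n_1\times n_2}$ to a Euclidean space, with $1\le K<m/2$. We regard $f$ as an estimator meant for $Y=X+\eta G$, and convert it as follows.

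\emph{Step 1.} Discard fewer than $K$ samples so that $K$ divides the number left. Split these uniformly at random into $K$ equal groups. For nonempty $S\subseteq[K]$, let $A_S$ be the mean of the $Z_i$ in the groups indexed by $S$.

\emph{Step 2.} Draw a standard Gaussian matrix $G$ and compute
\begin{equation}\label{eq:jack}
J=\sum_{\emptyset\ne S\subseteq[K]}(-1)^{K-|S|}\,\frac{|S|^K}{K!}\,f(A_S+\eta G).
\end{equation}

\emph{Step 3.} Repeat $M$ times on the same retained samples, with fresh partitions and fresh $G$. Let $\hf$ be the average of the results.

\begin{theorem}\label{thm:transfer}
Let the $Z_i$ be i.i.d.\ matrices of any rank, with mean $X$ and $\Var\langle W,Z_i\rangle\le\nu^2\fro W^2$ for all $W$. Let $\eta^2\ge\nu^2/(m-2K)$ and $Y=X+\eta G$. Then $\E\hf=\E f(Y)$. Moreover, for every linear map $\ell$ and every fixed vector $x$,
\[
\E\norm{\ell(\hf)-x}^2\le\Bigl(1+\frac{4^K}{M}\Bigr)\E\norm{\ell(f(Y))-x}^2,
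\]
where the norms are Euclidean.
\end{theorem}

With $M=n4^K$, the procedure evaluates $f$ at most $n8^K$ times. This is polynomial when $K=O(\log n)$, and that degree suffices to separate an outlying singular value from the noise.

\section{Exact Risk and Optimal Sample Complexity}\label{sec:optimal}

In this section, $\omega_i$ and $\rho$ are given by \eqref{eq:omega} and \eqref{eq:rho} with
\[
\beta_1=\nu^2n_1/m,\qquad\beta_2=\nu^2n_2/m.
\]
The estimator uses $r$, the bound $\nu$, and constants $\kappa,R,T,\delta,q$ chosen in the proof. If $m\le\sqrt{n_1n_2}$, it returns $\hX=0$ and arbitrary embeddings. Otherwise, rescale $y$ so that $\beta_1+\beta_2=1$ and proceed as follows. Subsample sizes are rounded down.

\emph{Step 1.} Compute $\hX_{\rm pow}$ on three disjoint sets of $\kappa m/3$ samples. Let the pilot $\tX$ be a member of the closest pair in Frobenius norm.

\emph{Step 2.} Form $\tX_T$ by replacing each singular value $s$ of $\tX$ with $(s-T)_+$. Subtract $\tX_T$ from all unused $Z_i$. Their conditional mean becomes $X'=X-\tX_T$.

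\emph{Step 3.} Put $\eta^2=\nu^2/((1-3\kappa)m)$. Let $\omega_i',\rho',\Lambda',\lambda_+'$ be the quantities of Section \ref{sec:gauss} for this $\eta$. Define continuous functions that vanish on $[0,\lambda_+']$ and satisfy, at $x=\Lambda'(\theta)$ with $\theta$ supercritical,
\[
\psi_0(x)=\theta\sqrt{\omega_1'(\theta)\omega_2'(\theta)/x},\qquad\psi_1(x)=\sqrt{\omega_1'(\theta)}.
\]
Let $p_0,p_1$ be their polynomial approximations from Lemma \ref{lem:poly}, with accuracy $\delta$. Using $(1-2\kappa)m$ shifted samples and $M=n4^K$, apply Section \ref{sec:transfer} to $f_0(Y)=p_0(YY^T)Y$ and $f_1(Y)=p_1(YY^T)$.

\emph{Step 4.} Let $\hX$ be the projection of $\tX_T+\hf_0$ onto the Frobenius ball of radius $R$ around $\tX$. Let $P_1$ project onto the $q$ eigenvectors of $\hf_1$ with the largest absolute eigenvalues. Let $\bar A_1,\bar A_2$ be the means of two further sets of $\kappa m/2$ shifted samples. Take for $\hU$ the top $r$ left singular vectors of $P_1\bar A_1\bar A_2^TP_1$, within the range of $P_1$. Obtain $\hV$ in the same way from the transposed data.

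\begin{theorem}\label{thm:upper}
Fix $r$, $\gamma\ge1$, and $\varepsilon>0$. There are choices of the constants, and a number $n_0$, for which the estimator runs in polynomial time and has the following property. If $n\ge n_0$ and $1/\gamma\le n_1/n_2\le\gamma$, then for every $m$ and every model of Section \ref{sec:model},
\begin{gather*}
\E\fro{\hX-X}^2\le\sum_{j=1}^r\rho(\sigma_j)+\varepsilon\frac{\nu^2n}{m}\le(r+\varepsilon)\frac{\nu^2n}{m},\\
\E\fro{\tU^T\hU}^2\le\sum_{j=1}^r\bigl(1-\omega_1(\sigma_j)\bigr)+\varepsilon,\qquad
\E\fro{\tV^T\hV}^2\le\sum_{j=1}^r\bigl(1-\omega_2(\sigma_j)\bigr)+\varepsilon.
\end{gather*}
\end{theorem}

These bounds cannot be lowered, even with Gaussian features, a known link, and unlimited computation.

\begin{theorem}\label{thm:lower}
Fix $r$. Suppose $n_1,n_2\to\infty$, $\sigma/\nu\to0$, and $\beta_i/\sigma^2\to c_i\in(0,\infty)$. Let $a,b$ be standard Gaussian and $y=\sigma\ba^T\bb+z$, with independent noise $z\sim N(0,\nu^2-9r\sigma^2)$. Then \eqref{eq:nu} holds and $X=\sigma UV^T$. If $U,V$ are independent and uniformly distributed, all estimators based on $(a_i,b_i,y_i)_{i\le m}$ satisfy
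\begin{gather*}
\E\fro{\hX-X}^2\ge r\rho(\sigma)-o(\sigma^2),\\
\E\fro{\tU^T\hU}^2\ge r(1-\omega_1(\sigma))-o(1),\qquad
\E\fro{\tV^T\hV}^2\ge r(1-\omega_2(\sigma))-o(1).
\end{gather*}
\end{theorem}

The next corollary combines the two theorems. For its first claim, take $\sigma^2$ to be an arbitrarily large multiple of $\beta_1+\beta_2$. For its second, use that $\omega_i$ is nondecreasing.

\begin{corollary}\label{cor:minimax}
Fix $r$, and let $n\to\infty$ with $m/n\to\infty$ and $n_1/n_2$ converging in $(0,\infty)$. Over the models of Section \ref{sec:model} with a given $\nu$,
\[
\inf_{\hX}\sup\E\fro{\hX-X}^2=(1+o(1))\,\frac{r\nu^2(n_1+n_2)}{m}.
\]
If $m\sigma^2/(\nu^2n)$ converges in $(0,\infty)$, then over those models that also have $\sigma_r\ge\sigma$,
\[
\inf_{\hU}\sup\E\fro{\tU^T\hU}^2=r\min\left\{1,\ \frac{\nu^2n_1(m\sigma^2+\nu^2n_2)}{m\sigma^2(m\sigma^2+\nu^2n_1)}\right\}+o(1).
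\]
The same formula holds for $V$ with $n_1$ and $n_2$ exchanged.
\end{corollary}

The sample threshold in this regime is therefore $m_*=(\nu/\sigma)^2\sqrt{n_1n_2}$. With $(1+\varepsilon)m_*$ samples, a polynomial-time estimator has nonvanishing overlap with both embeddings in every model of the class. With $m_*$ samples, no estimator has this guarantee.

\section{Discussions}

Theorems \ref{thm:rate} and \ref{thm:upper} use only three facts about $Z$: its rank is at most one, it satisfies \eqref{eq:nu}, and its mean is $UQV^T$. This gives two extensions.

\subsection{Dependent Feature Vectors}

Let $x=(a,b)$ be centered with a known invertible covariance $\Sigma$, and let $|y|\le1$. Drop independence, and suppose that $x$ has a linear conditional mean and a constant conditional covariance given $(\ba,\bb)$. Write $(a_*,b_*)=\Sigma^{-1}x$. Its conditional mean has the form $(U\zeta_1,V\zeta_2)$. Hence $\Cov(y,a_*b_*^T)=UQV^T$ with $Q=\Cov(y,\zeta_1\zeta_2^T)$. From two independent samples, form the rank-one matrix
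\[
Z=\tfrac12(y-y')(a_*+a_*')(b_*-b_*')^T.
\]
Expanding the product shows that $\E Z=UQV^T$ and
\[
\E\langle W,Z\rangle^2\le2\Var(a_*^TWb_*)+4\norm{\Sigma^{-1}}^2\fro W^2.
\]
Both upper bounds then apply to the $\lfloor m/2\rfloor$ pairs. For jointly Gaussian features, one may take $\nu^2=5\norm{\Sigma^{-1}}^2$.

\subsection{More Feature Vectors}

Suppose there are $k\ge2$ independent isotropic feature vectors of dimension $p$, each with a linear conditional mean, and $|y|\le1$. Apply Theorem \ref{thm:rate} to $Z=ya^{(1)}(a^{(2)}\otimes\cdots\otimes a^{(k)})^T$. The columns of its mean $X$ lie in the first embedding, and $\E\fro{(I-P)X}\le C\sqrt{rp^{k/2}/m}$. This gives a guarantee for the higher-order problem proposed in \cite{LWCB}.

\subsection{Scope of the Results}

Theorem \ref{thm:upper} requires a fixed rank, comparable dimensions, and a known $\nu$. The exponent of its running time depends on $r,\gamma,\varepsilon$, and we make no claim of practicality for it. Theorem \ref{thm:rate} has none of these restrictions. The lower bound requires $m/n\to\infty$, at any speed. When $m/n$ is bounded, the upper bound remains valid, but we do not claim that it is exact. Optimality is in the minimax sense: a particular link may carry information beyond $X$, which the methods of \cite{DLB,KZM} can use for Gaussian features. We do not treat variable selection.

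\section{Proofs}

\subsection{Proofs of Propositions \ref{prop:model} and \ref{prop:svd}}

\begin{proof}[Proof of Proposition \ref{prop:model}]
Given $(\ba,\bb)$, the variables $a,b,y$ are independent. Taking conditional means gives $X=UQV^T$. The first choice of $\nu$ follows from $\E(a^TWb)^2=\fro W^2$. For the second, observe that
\[
\E[aa^T\mid\ba]=U\ba\ba^TU^T+I-UU^T\preceq(1+\norm\ba^2)I,
\]
and likewise for $b$. For the third, apply Cauchy--Schwarz and $\E(a^TWb)^4=3\E\norm{W^Ta}^4\le9\fro W^4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:svd}]
Let $a=(\ba,m^{1/4}\xi g)$, where $\ba$ and the entries of $g$ are uniform signs, $\xi$ is Bernoulli with mean $m^{-1/2}$, and all are independent. Define $b$ in the same way, and set $y=\ba\bb$.

With probability at least $1/e$, exactly one sample has both Bernoulli variables equal to one. The lower right block of $\frac1m\sum_iZ_i$ then has norm $s=\sqrt{(n_1-1)(n_2-1)/m}\ge2$. The first row is $(1,w^T)$ with $\E\norm w^2=s^2/(n_1-1)$, so $\norm w^2\le s^2/4$ with probability at least $0.9$. On both events, the squared first coordinate of $\hU$ is at most $(1+\norm w^2)/s^2\le1/2$.
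\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

Three lemmas are needed. For a random matrix $H$, write $\norm H_{L^2}^2=\E\fro H^2$. In the first two lemmas,
\[
N=\sum_{i\le\pi}\xi_i-\lambda\E\xi_1,
\]
where $\pi$ is Poisson with mean $\lambda$. The $\xi_i$ are i.i.d.\ real $n\times n$ matrices of rank at most one, independent of $\pi$, with $\lambda\E\langle W,\xi_1\rangle^2\le\fro W^2$ for all $W$. For a complex matrix $\Gamma$, put
\[
D(\Gamma)=\det(I-\Gamma N),\qquad H(\Gamma)=N\operatorname{adj}(I-\Gamma N),\qquad\Psi(\Gamma)=\Gamma H(\Gamma)\Gamma.
\]

\begin{lemma}\label{lem:det}
If $\fro\Gamma<1$, then $\E|D(\Gamma)|^2\le(1-\fro\Gamma^2)^{-1}$.
\end{lemma}

\begin{proof}
The polynomial $F(N)=\det(I-\Gamma N)$ is affine along rank-one directions. Therefore
\[
F(N)=\sum_{S\subseteq[\pi]}\nabla^{|S|}F(-\lambda\E\xi_1)[\xi_i:i\in S].
\]
Expand $|F(N)|^2$ over pairs $(S,S')$. The expected number of pairs with $|S\cap S'|=k$, $|S\setminus S'|=j$, and $|S'\setminus S|=l$ is $\lambda^{k+j+l}/(k!j!l!)$. Average over the unshared matrices, and sum over $j,l$ by Taylor's formula. This gives the following identity, a case of the Poisson isometry \cite{LP}, and then an inequality:
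\[
\E|F(N)|^2=\sum_k\frac{\lambda^k}{k!}\E\bigl|\nabla^kF(0)[\xi_1,\dots,\xi_k]\bigr|^2\le\sum_k\frac{\fro{\nabla^kF(0)}^2}{k!}.
\]
The inequality holds because $\xi_1\otimes\cdots\otimes\xi_k$ has second moment operator at most $\lambda^{-k}I$.

By Cauchy--Binet, the degree-$k$ part of $F$ is $(-1)^k\sum_{|I|=|J|=k}\det\Gamma_{IJ}\det N_{JI}$. Each minor of $N$ has $k!$ square-free monomials, and different minors share none. Hence
\[
\frac{\fro{\nabla^kF(0)}^2}{k!}=k!\sum_{I,J}|\det\Gamma_{IJ}|^2=k!\sum_{j_1<\dots<j_k}\prod_{l=1}^ks_{j_l}(\Gamma)^2\le\fro\Gamma^{2k}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lip}
Suppose $\fro\Gamma,\fro{\Gamma'}\le h\le1/8$. For all fixed matrices $E_1,E_2$,
\begin{gather*}
\norm{E_1H(\Gamma)E_2}_{L^2}\le4\fro{E_1}\fro{E_2},\\
\norm{D(\Gamma)-D(\Gamma')}_{L^2}\le4\fro{\Gamma-\Gamma'},\qquad
\norm{\Psi(\Gamma)-\Psi(\Gamma')}_{L^2}\le16h\fro{\Gamma-\Gamma'}.
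\end{gather*}
\end{lemma}

\begin{proof}
Let $\fro\Gamma\le1/4$ and $\fro W=1$. Apply Cauchy's estimate to the $L^2$-valued polynomial $\zeta\mapsto D(\Gamma+\zeta W)$ on $|\zeta|=1/2$. Lemma \ref{lem:det} gives $\norm{\partial_WD(\Gamma)}_{L^2}\le2\sqrt{16/7}\le4$. Integrating along a segment proves the second bound.

Jacobi's formula gives $\partial_WD=-\tr(WH)$. Taking $W$ to be a column of $E_2$ times a row of $E_1$, and summing squares, proves the first bound whenever $\fro\Gamma\le1/4$. In particular, $\norm{\Psi}_{L^2}\le16h^2$ on the ball of radius $2h$. Cauchy's estimate on $|\zeta|=h$ now proves the third bound.
\end{proof}

\begin{lemma}\label{lem:tau}
For $\tau>0$ and $j\in[L]$, put
\[
w_j=\tau e^{\mathrm i(2j-1)\pi/L},\qquad g_j^2=\sum_{l\le r}\frac{(\tau+\sigma_l^2)^2}{|w_j-\sigma_l^2|^2}.
\]
Then $\sum_jg_j^2\le rL^2$. Every interval $[\tau_0,2\tau_0]$ contains a $\tau$ with $\frac1L\sum_jg_j\le C\sqrt r$.
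\end{lemma}

\begin{proof}
Let $z_j=\sin((2j-1)\pi/(2L))$ and $x_l=(\tau-\sigma_l^2)/(\tau+\sigma_l^2)$. The $l$-th summand equals $1/(x_l^2(1-z_j^2)+z_j^2)$, which is at most $1/\max\{x_l^2,z_j^2\}$. The first claim follows from $\sum_jz_j^{-2}=L^2$.

Now average over $\tau\in[\tau_0,2\tau_0]$. If $\sigma_l^2\notin[\tau_0/2,4\tau_0]$, then $|x_l|\ge1/3$. Otherwise $|x_l|\ge|\tau-\sigma_l^2|/(6\tau_0)$. In both cases the summand has average at most $C/z_j$, so $g_j$ has average at most $C\sqrt{r/z_j}$. Finally, $z_j\ge\min\{j,L+1-j\}/L$ gives $\frac1L\sum_jz_j^{-1/2}\le4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Rescale so that $8\nu^2/m=1$. For now, ignore the cutoff in Step 1 by supplying extra independent samples. Put $N_i=A_i-X$ for $i=1,2$. The matrix
\[
N=\begin{pmatrix}0&N_1\\N_2^T&0\end{pmatrix}
\]
satisfies the assumptions of Lemmas \ref{lem:det} and \ref{lem:lip}, because each sample enters only one block. Write
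\[
B=A_1A_2^T,\qquad B_0=N_1N_2^T,\qquad d=n_1+\sqrt{n_1n_2}.
\]
Choose $\tau$ by Lemma \ref{lem:tau} with $\tau_0=C_0t^2d$, where $C_0$ is a large constant. Set $\alpha=\sqrt{\tau d/n_1}\ge\sqrt\tau$ and $h=8\sqrt{d/\tau}\le1/8$.

\emph{Resolvents.} With $S=(w-XX^T)^{-1}$, define
\[
\Gamma(w)=\begin{pmatrix}(w/\alpha)I&-X\\-X^T&\alpha I\end{pmatrix}^{-1}
=\begin{pmatrix}\alpha S&SX\\X^TS&(I+X^TSX)/\alpha\end{pmatrix}.
\]
Let $\Gamma_0(w)=\diag((\alpha/w)I,\alpha^{-1}I)$ be the same matrix for $X=0$. If $D(\Gamma)\ne0$, then $(\Gamma^{-1}-N)^{-1}=\Gamma+\Psi(\Gamma)/D(\Gamma)$. Taking upper left blocks gives
\begin{equation}\label{eq:res}
(w-B)^{-1}=S+\frac{[\Psi(\Gamma(w))]_{11}}{\alpha D(\Gamma(w))},\qquad
(w-B_0)^{-1}=\frac Iw+\frac{[\Psi(\Gamma_0(w))]_{11}}{\alpha D(\Gamma_0(w))}.
\end{equation}
For $|w|\ge\tau/4$ we have $\fro{\Gamma_0(w)}^2\le17d/\tau$. The SVD of $X$ gives
\begin{equation}\label{eq:diff}
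\fro{\Gamma(w_j)-\Gamma_0(w_j)}^2=\sum_l\frac{\alpha^2\sigma_l^4/\tau^2+2\sigma_l^2+\sigma_l^4/\alpha^2}{|w_j-\sigma_l^2|^2}\le\frac{2\alpha^2}{\tau^2}g_j^2.
\end{equation}
Since $rL^2\le5n_1$, the sum of \eqref{eq:diff} over $j$ is at most $10d/\tau$. Thus each $\Gamma(w_j)$, and each $\Gamma_0(w)$ with $|w|\ge\tau/4$, has Frobenius norm at most $h$.

\emph{A good event.} Let $\Xi=\sup_{|w|\ge\tau/2}\fro{\Psi(\Gamma_0(w))}$. Let $\mathcal E$ be the event that
\[
\sup_{|w|\ge\tau/2}|D(\Gamma_0(w))-1|\le\tfrac12,\qquad\Xi\le h,\qquad\max_j|D(\Gamma(w_j))-D(\Gamma_0(w_j))|\le\tfrac14.
\]
For a polynomial in $1/w$, Parseval and Cauchy--Schwarz bound the squared supremum on $|w|\ge\tau/2$ by $4/3$ times the mean square on $|w|=\tau/4$. Lemma \ref{lem:lip} therefore gives $\E\Xi^2\le Ch^4$ and, using the sum of \eqref{eq:diff}, $\Prob(\mathcal E^c)\le Ch^2$. On $\mathcal E$, the spectrum of $B_0$ lies in $|w|<\tau/2$, and $|D(\Gamma(w_j))|\ge1/4$ for all $j$.

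\emph{A rational filter.} Put
\[
\varphi(x)=\frac1{1+(x/\tau)^L}=\frac1L\sum_j\frac{w_j}{w_j-x}.
\]
All $L^2$ norms in this paragraph are restricted to $\mathcal E$. By \eqref{eq:res},
\[
\varphi(B)-\varphi(XX^T)=\bigl(\varphi(B_0)-I\bigr)+\frac1L\sum_j\frac{w_j}\alpha\Bigl[\frac\Psi D(\Gamma(w_j))-\frac\Psi D(\Gamma_0(w_j))\Bigr]_{11}.
\]
By Lemma \ref{lem:lip} and \eqref{eq:diff}, the $j$-th bracket has $L^2$ norm at most $Ch\alpha g_j/\tau$. The last term thus has norm at most $Ch\sqrt r$. For the first term, integrate $(\varphi(w)-1)((w-B_0)^{-1}-I/w)$ over $|w|=\tau/2$. This gives
\[
\fro{\varphi(B_0)-I}\le2^{1-L}\frac\tau\alpha\,\Xi\le\frac{8r}{h\sqrt{n_1}}\,\Xi.
\]
Consequently,
\begin{equation}\label{eq:f1}
\norm{\varphi(B)-\varphi(XX^T)}_{L^2}\le Ch\sqrt r.
\end{equation}
Next, the first block column of $\Gamma(w_j)$, multiplied by $X$, has squared Frobenius norm
\[
\sum_l\frac{\alpha^2\sigma_l^2+\sigma_l^4}{|w_j-\sigma_l^2|^2}\le\frac{\alpha^2}{\tau}g_j^2.
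\]
So \eqref{eq:res} and the first bound in Lemma \ref{lem:lip} give
\begin{equation}\label{eq:f2}
\norm{(\varphi(B)-\varphi(XX^T))X}_{L^2}\le Ch\sqrt{r\tau}.
\end{equation}

\emph{Conclusion.} The matrix $I-\varphi(XX^T)$ has rank at most $r$, and $\fro{\varphi(XX^T)X}\le\sqrt{r\tau}$. By \eqref{eq:f1} and \eqref{eq:f2}, with probability at least $1-Ch^2$,
\[
s_{2r+1}(I-\varphi(B))\le\tfrac12,\qquad\fro{\varphi(B)X}\le2\sqrt{r\tau}.
\]
On a subspace of codimension at most $2r$, we then have
\[
\norm{(B/\tau)^L\varphi(B)x}=\norm{(I-\varphi(B))x}\le\tfrac12\norm x\le\norm{\varphi(B)x}.
\]
Since $\varphi(B)$ is invertible, $s_{2r+1}((B/\tau)^L)\le1$, that is, $\norm{(I-P)(B/\tau)^L}\le1$. The identity $X=(I+(B/\tau)^L)\varphi(B)X$ yields $\fro{(I-P)X}\le4\sqrt{r\tau}$. This is the first bound.

The cutoff in Step 1 has probability at most $4/m$, by Chebyshev's inequality. If $m\ge12t^2$, this is at most $1/(3t^2)$. Otherwise the cutoff causes no failure, because both errors then equal $\fro X\le\nu$.

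Finally, $\fro{\hX_{\rm pow}-X}\le2\fro{PA_3-X}$, and independence gives $\E\fro{P(A_3-X)}^2\le4rn_2\nu^2/m$. Markov's inequality gives the second bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:transfer}}

The construction commutes with linear maps, so it suffices to compare means and variances for scalar $f$. Write $(p)_k=p(p-1)\cdots(p-k+1)$. For a polynomial $g$ of degree at most $K\le p$, define
\[
g^{[p]}(x_1,\dots,x_p)=\sum_{k=0}^K\frac1{(p)_k}\sum_{l_1<\dots<l_k}\nabla^kg(X)[x_{l_1}-X,\dots,x_{l_k}-X].
\]
Suppose the $x_l$ are independent, with mean $X$ and covariance at most $w^2I$. Terms with different index sets are then orthogonal, so
\begin{equation}\label{eq:hoeff}
\E g^{[p]}=g(X),\qquad\Var g^{[p]}\le\sum_{k\ge1}\frac{w^{2k}}{k!\,(p)_k}\fro{\nabla^kg(X)}^2.
\end{equation}
The function $g^{[K]}$ is the unique symmetric function that is affine in each argument and equals $g$ on the diagonal. Apply the polarization identity to the homogeneous polynomial $(x,t)\mapsto t^Kg(x/t)$ at the points $(A_{\{l\}},1)$. This identifies \eqref{eq:jack} as
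\[
J=g^{[K]}(A_{\{1\}},\dots,A_{\{K\}}),\qquad g=f(\cdot+\eta G).
\]

Put $h_j=\eta^{2j}\fro{\E\nabla^jf(Y)}^2/j!$. The Hermite expansions of $f$ and its derivatives give
\begin{equation}\label{eq:hermite}
\Var f(Y)=\sum_{j=1}^Kh_j,\qquad\frac{\eta^{2k}}{k!}\E\fro{\nabla^kf(Y)}^2=\sum_{j=k}^K\binom jkh_j.
\end{equation}
Let $m'>m-K$ be the number of retained samples, and let $\Phi=\E_Gf(\cdot+\eta G)$. Choosing one sample from each of $k$ distinct random groups gives a uniform $k$-tuple of distinct samples. Therefore
\[
\E[J\mid\text{data}]=\Phi^{[m']}(Z_1,\dots,Z_{m'}).
\]
Since $\nu^{2k}/(m')_k\le\eta^{2k}$, equations \eqref{eq:hoeff} and \eqref{eq:hermite} show that this variable has mean $\E f(Y)$ and variance at most $\Var f(Y)$.

Now condition instead on $G$ and the partition. The group means have covariance at most $K\eta^2I$, and $K^k/(K)_k\le e^k$. Hence
\[
\Var J\le\Var f(Y)+\sum_{k\ge1}e^k\sum_{j\ge k}\binom jkh_j=\sum_{j=1}^K(1+e)^jh_j\le4^K\Var f(Y).
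\]
The theorem follows from $\Var\hf\le\Var(\E[J\mid\text{data}])+\Var(J)/M$.\qed

\subsection{Proof of Theorem \ref{thm:upper}}

We use the following known limits for the Gaussian model.

\begin{lemma}[\cite{BGN}; see also \cite{SN,GD}]\label{lem:spike}
In Section \ref{sec:gauss}, let $X=\sum_{j\le k}\theta_ju_jv_j^T$ be an SVD with $k$ fixed. Let $n_1,n_2\to\infty$, with each $\theta_j$ converging and each $\beta_i$ converging in $(0,\infty)$. Let $(s_l,\hat u_l,\hat v_l)$ be the singular triples of $Y$. For $i,j\le k$ and continuous $\psi$ vanishing on $[0,\lim\lambda_+]$,
\begin{align*}
s_j^2&=\Lambda(\theta_j)+o_P(1),\\
\sum_{l\le k}\psi(s_l^2)\langle u_i,\hat u_l\rangle\langle u_j,\hat u_l\rangle&=\mathbf 1_{i=j}\,\psi(\Lambda(\theta_j))\,\omega_1(\theta_j)+o_P(1),\\
\sum_{l\le k}\psi(s_l^2)\langle u_i,\hat u_l\rangle\langle v_j,\hat v_l\rangle&=\mathbf 1_{i=j}\,\psi(\Lambda(\theta_j))\sqrt{\omega_1(\theta_j)\omega_2(\theta_j)}+o_P(1).
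\end{align*}
The second limit holds for right singular vectors with $\omega_2$ in place of $\omega_1$.
\end{lemma}

For fixed distinct $\theta_j$, these are the cited limits of singular values and vectors. Repeated or converging values follow by an arbitrarily small perturbation in spectral norm. Indeed, by uniform approximation we may suppose that $\psi$ vanishes near $\lambda_+$, and the sums are then matrix elements of continuous spectral functions of $Y$. For the same reason, the limits survive any perturbation of $Y$ of spectral norm $o_P(1)$.

\begin{lemma}\label{lem:poly}
Let $T'=(T+R+3)^2$ and $\delta>0$. For $i=0,1$ and large $n$, there is a polynomial $p_i$ of degree $O(\log n)$ such that $|p_i-\psi_i|\le\delta$ on $[0,T']$ and $|p_i|=O(1/n)$ on $[0,\lambda_+'+\delta']$. Here $\delta'>0$ and the implied constants do not depend on $n$.
\end{lemma}

\begin{proof}
Choose $\delta'$ so that $|\psi_i|\le\delta/4$ on $[0,\lambda_+'+2\delta']$. Bernstein approximation on $[0,T']$ provides two polynomials of bounded degree. The first, $g$, is within $\delta/4$ of $\psi_i$. The second, $\chi$, takes values in $[0,1]$, is at most $1/4$ up to $\lambda_+'+\delta'$, and is at least $3/4$ from $\lambda_+'+2\delta'$ onward. With $k=\lceil8\log n\rceil$, set
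\[
p_i(x)=g(x)\sum_{j>k/2}\binom kj\chi(x)^j(1-\chi(x))^{k-j}.
\]
By Hoeffding's inequality, the sum is within $1/n$ of $0$ on the first region and of $1$ on the second. Between them it lies in $[0,1]$. The choices are uniform over the compact range of aspect ratios.
\end{proof}

\begin{lemma}\label{lem:cap}
Suppose $\fro{\tX-X}\le R<T/2$. Then $X'$ has rank at most $2r$ and $\norm{X'}\le T+R$. As $T\to\infty$ with $R$ fixed, the following hold uniformly:
\begin{enumerate}
\item $|\arctan s_j(X')-\arctan s_j(X)|\to0$ for every $j$;
\item for fixed $c>0$, each left singular vector of $X'$ with singular value at least $c$ has distance tending to zero from the column space of $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
The rank and norm bounds are immediate. Use bases that start with the singular vectors of $\tX$ whose singular values exceed $T$. If there are none, then $X'=X$. Otherwise,
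\[
X=\begin{pmatrix}A&E\\F&X_{22}\end{pmatrix},\qquad X'=\begin{pmatrix}A'&E\\F&X_{22}\end{pmatrix},
\]
where $\norm E,\norm F\le R$ and all singular values of $A,A'$ are at least $T-R$. With $X_s=X_{22}-FA^{-1}E$,
\[
X=\begin{pmatrix}I&0\\FA^{-1}&I\end{pmatrix}\begin{pmatrix}A&0\\0&X_s\end{pmatrix}\begin{pmatrix}I&A^{-1}E\\0&I\end{pmatrix}.
\]
Define $X''$ by replacing $A$ with $A'$ in this product while keeping $X_s$. Then $\norm{X''-X'}\le2R^2/(T-R)$. All outer factors are $I+O(R/T)$. The two middle factors have the same column space, and the same singular values after capping at $T-R$. This proves the first claim. For the second, write the singular vector as $X'v/s$ with $s\ge c$, and replace $X'$ by $X''$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $m\le\sqrt{n_1n_2}$, then $\sigma_1^4\le\nu^4\le\beta_1\beta_2$, so the trivial estimator meets the bounds. Otherwise $K=O(\log n)=o(m)$, and Theorem \ref{thm:transfer} applies in Step 3 for large $n$. The running time is polynomial. We work in units where $\beta_1+\beta_2=1$.

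Call an error \emph{negligible} if its limit superior as $n\to\infty$, taken uniformly over models, can be made arbitrarily small by choosing $\kappa$ small, $R$ large, $T$ large, $\delta$ small, and $q$ large, in that order. We write $\approx$ and $\lessapprox$ for relations that hold up to negligible errors.

\emph{The pilot.} If two of the three estimates are within $t/3$ of $X$, then $\tX$ is within $t$. Theorem \ref{thm:rate} therefore gives
\[
\Prob(\fro{\tX-X}>t)\le Cr^2/(\kappa^2t^4).
\]
We always have $\fro{\hX-X}\le R+\fro{\tX-X}$, and the squared subspace errors are at most $r$. So the event $\fro{\tX-X}>R$ contributes negligibly to all three risks. From now on, condition on a pilot outside this event.

Put $\theta_j=s_j(X')$. The functions $\rho$ and $\omega_1$ are jointly continuous in $\theta\in[0,\infty]$ and $\beta_1,\beta_2>0$, and vanish at $\theta=0$. Lemma \ref{lem:cap} gives
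\begin{equation}\label{eq:cont}
\sum_{j\le2r}\rho'(\theta_j)\approx\sum_{j\le r}\rho(\sigma_j),\qquad
\Omega:=\sum_{j\le2r}\omega_1'(\theta_j)\approx\sum_{j\le r}\omega_1(\sigma_j),\qquad\theta_{r+1}\approx0.
\end{equation}

\emph{Transfer.} Let $Y=X'+\eta G$, and let $U'$ collect the supercritical left singular vectors of $X'$. Recall that $\Prob(\norm G>\sqrt{n_1}+\sqrt{n_2}+t)\le e^{-t^2/2}$ \cite{V}. Except with exponentially small probability, $\norm Y^2\le T'$ and $s_{2r+1}(Y)^2\le\lambda_+'+\delta'$. The exceptional event contributes $o(1)$ to second moments, because $|p_i(x)|\le(2+x)^{O(\log n)}$ for $x\ge0$. On the main event, the singular values beyond the first $2r$ contribute $O(n^{-1/2})$ to $f_i(Y)$ in Frobenius norm, and the others contribute a bounded amount.

Lemmas \ref{lem:spike} and \ref{lem:poly} and bounded convergence now give the three relations below for $f_i(Y)$. Uniformity follows by passing to subsequences on which the $\theta_j$ and $\beta_i$ converge. Theorem \ref{thm:transfer} carries them over to $\hf_i$:
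\begin{gather}
\E\fro{\hf_0-X'}^2\lessapprox\sum_j\rho'(\theta_j),\label{eq:t0}\\
\E\fro{\hf_1}^2\lessapprox\Omega,\qquad\E\fro{U'^T\hf_1U'-\diag(\omega_1'(\theta_j)^{3/2})}^2\approx0.\label{eq:t1}
\end{gather}
The projection in Step 4 does not increase the distance to $X$. Hence \eqref{eq:cont} and \eqref{eq:t0} prove the bound for $\hX$.

\emph{Rounding.} The symmetric matrix $\hf_1$ need not be close to rank $r$, but $\norm{\hf_1-P_1\hf_1P_1}\le\fro{\hf_1}/\sqrt q$. By \eqref{eq:t1}, the matrix $H=(P_1U')^T\hf_1(P_1U')$ therefore satisfies $\E\sum_js_j(H)^{2/3}\approx\Omega$. Horn's inequality for singular values of products, followed by the arithmetic--geometric mean inequality, gives
\[
\sum_js_j(H)^{2/3}\le\sum_js_j(P_1U')^{4/3}s_j(\hf_1)^{2/3}\le\tfrac23\fro{P_1U'}^2+\tfrac13\fro{\hf_1}^2.
\]
Using \eqref{eq:t1} once more, we obtain
\begin{equation}\label{eq:round}
\Omega\lessapprox\E\fro{P_1U'}^2.
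\end{equation}

It remains to pass from $q$ dimensions to $r$. The matrices $\bar A_1-X'$ and $\bar A_2-X'$ are centered and independent of each other and of $P_1$. Their covariances are at most $w^2I$ with $w^2=O(1/n)$. Thus
\[
\E\fro{P_1(\bar A_1\bar A_2^T-X'X'^T)P_1}^2\le2w^2q\fro{X'}^2+w^4q^2n_2=O(1/n).
\]
By the choice of $\hU$ and Weyl's inequality,
\[
\E\norm{(I-P_{\hU})P_1X'}^2\le\theta_{r+1}^2+o(1)\approx0.
\]
Supercritical singular values are bounded away from zero, so $\E\fro{(I-P_{\hU})P_1U'}^2\approx0$. Since $\hU$ lies in the range of $P_1$, \eqref{eq:round} gives $\Omega\lessapprox\E\fro{P_{\hU}U'}^2$. By Lemma \ref{lem:cap}, $U'$ differs negligibly from $UU^TU'$. Hence $\Omega\lessapprox\E\fro{P_{\hU}U}^2$. Together with \eqref{eq:cont}, this proves the bound for $\hU$. The bound for $\hV$ follows by transposition.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

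Condition \eqref{eq:nu} follows from $\E[(a^TXb)^2(a^TWb)^2]\le9r\sigma^2\fro W^2$. Rescale so that $z\sim N(0,1)$. Then $\nu\to1$, $\sigma\to0$, and $\sigma^2$ has order $n/m$. For the uniform prior, let $e(k,t)$ be the Bayes squared Frobenius risk for $X$, given $k$ samples $(a_i,b_i,y_i)$ and the matrix $\sqrt tX+G$. Let $\mathcal I(k,t)$ be the mutual information between $X$ and these observations.

\begin{lemma}\label{lem:bayes}
Under the assumptions of Theorem \ref{thm:lower}, $e(0,m)\ge r\rho(\sigma)-o(\sigma^2)$.
\end{lemma}

\begin{proof}
By symmetry assume $n_1\le n_2$. Rescale the observation to $Y=UV^T+\eta G$, so that $\eta^2n_i\to c_i$. In this proof, $\lambda_\pm$ and $\omega_i=\omega_i(1)$ refer to the parameters $c_1,c_2$. By orthogonal invariance, the posterior mean of $UV^T$ is diagonal in the singular bases of $Y$. Its loss is therefore at least
\begin{equation}\label{eq:oracle}
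r-\sum_l(\hat u_l^TUV^T\hat v_l)^2.
\end{equation}
If $c_1c_2<1$, Lemma \ref{lem:spike} bounds the first $r$ terms of the sum by $r\omega_1\omega_2+o_P(1)$. All other terms, and all terms if $c_1c_2\ge1$, have $s_l^2$ within $o_P(1)$ of $[\lambda_-,\lambda_+]$. For the lower edge, use $YY^T\succeq\eta^2G\tV\tV^TG^T$. These terms total at most $r\max_l\norm{U^T\hat u_l}^2$, with the maximum over their indices. We show that this maximum tends to zero.

Fix matching columns $u,v$ of $U,V$. Let $Y'=(I-uu^T)Y$ and $x=Y^Tu=v+\eta G^Tu$. For nonreal $w$, the Schur complement formula gives
\[
\bigl(u^T(w-YY^T)^{-1}u\bigr)^{-1}=w-w\,x^T(w-Y'^TY')^{-1}x.
\]
Given $U,V$, the vector $G^Tu$ is independent of $Y'$. The law of $Y'$ is invariant under right rotations that fix the other $r-1$ columns of $V$. Concentration of quadratic forms and the Marchenko--Pastur law show that the right side converges in probability to
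\[
w-\frac{1+c_2}{2c_2}\Bigl(w+c_2-c_1-\sqrt{(w-\lambda_-)(w-\lambda_+)}\Bigr).
\]
This is a real affine function plus a nonzero multiple of the square root. At $w=s+\mathrm it$, with fixed $s\in[\lambda_-,\lambda_+]$ and $t\downarrow0$, its modulus is at least a constant times $\sqrt t$. So the measure $\sum_l\langle u,\hat u_l\rangle^2\delta_{s_l^2}$ converges weakly in probability to a measure with no atom in $[\lambda_-,\lambda_+]$. The maximum is therefore $o_P(1)$. Bounded convergence in \eqref{eq:oracle} finishes the proof.
\end{proof}

The next lemma is in the spirit of channel universality for rank-one estimation \cite{KXZ}.

\begin{lemma}\label{lem:interp}
For all $k\ge0$ and $t>0$, we have $e(k,0)\ge e(0,k+t)-12kr^2\sigma^4/t$.
\end{lemma}

\begin{proof}
Consider a Gaussian channel $\sqrt t\,\xi+G$ with side information. The derivative of its mutual information in $t$ is half the Bayes risk for $\xi$ \cite{GSV}. The derivative of that risk is $-\E\fro{\Cov(\xi\mid\text{observations})}^2$ \cite{PP}, which lies between $-\E\fro\xi^4$ and $0$.

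Apply these facts over a unit interval, first to $\xi=X$ and then to the scalar $\xi=a^TXb$ with fresh $a,b$. By isotropy, both initial risks equal $e(k,t)$. Both fourth moments are at most $9r^2\sigma^4$. Thus $\mathcal I(k,t+1)-\mathcal I(k,t)$ and $\mathcal I(k+1,t)-\mathcal I(k,t)$ both lie between $e(k,t)/2-3r^2\sigma^4$ and $e(k,t)/2$. Exchanging the samples one at a time gives $|\mathcal I(k,t)-\mathcal I(0,k+t)|\le3kr^2\sigma^4$ for all $t\ge0$. Since the risk decreases in $t$,
\[
\tfrac t2e(k,0)\ge\mathcal I(k,t)-\mathcal I(k,0)\ge\tfrac t2e(0,k+t)-6kr^2\sigma^4.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:clip}
If $c_1c_2<1$, there is an estimator $\hV_0$ with $V^TP_{\hV_0}V=\omega_2(\sigma)I+o_P(1)$.
\end{lemma}

\begin{proof}
Clip $y_i$ at $\pm(m/n)^{1/8}$ to obtain $y_i'$, and set $A=\frac1m\sum_iy_i'a_ib_i^T$. As a function of $\sigma\ba^T\bb$, the conditional mean of $y'$ is odd and $1$-Lipschitz, and its derivative tends to $1$ locally uniformly. Dominated convergence and Chebyshev's inequality give $U^TAV=\sigma I+o_P(\sigma)$.

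Condition first on $(a_i,\bb_i,y_i)_i$ and then on $(\ba_i,\bb_i,y_i)_i$. This gives independent standard Gaussian matrices $G_1,G_2$ with
\[
A\tV=m^{-1/2}S_1^{1/2}G_1,\qquad\tU^TAV=m^{-1/2}G_2S_2^{1/2},
\]
where $S_1=\frac1m\sum_iy_i'^2a_ia_i^T$ and $S_2=\frac1m\sum_iy_i'^2\bb_i\bb_i^T$. Their means are $I+o(1)$ in spectral norm. By the sub-Gaussian covariance bound \cite{V}, their fluctuations are $O_P((m/n)^{1/4}\sqrt{n/m})=o_P(1)$. Hence $A=X+m^{-1/2}G+o_P(\sigma)$ in spectral norm, for a standard Gaussian $G$. Take for $\hV_0$ the top $r$ right singular vectors of $A$, and apply Lemma \ref{lem:spike} to $A/\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Apply Lemma \ref{lem:interp} with $k=m$ and $t=\varepsilon m$, and Lemma \ref{lem:bayes} with $(1+\varepsilon)m$ in place of $m$. Since $\sigma^4=o(\sigma^2)$, letting $\varepsilon\to0$ proves the bound for $\hX$.

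Now fix any $\hU$, and put $x=\E\fro{P_{\hU}U}^2$. Let $A'$ be the mean of $\lceil\varepsilon m\rceil$ fresh copies of $Z$, with $0<\varepsilon<1$. We build an estimator of $X$ and apply the bound just proved to the enlarged sample.

Suppose $c_1c_2<1$. By Lemma \ref{lem:clip}, the risk of $P_{\hU}A'P_{\hV_0}$ is at most
\[
r\sigma^2-\E\fro{P_{\hU}XP_{\hV_0}}^2+\frac{r^2\nu^2}{\varepsilon m}=\sigma^2\bigl(r-\omega_2(\sigma)x+o(1)\bigr).
\]
It is also at least $r\sigma^2(1-\omega_1(\sigma)\omega_2(\sigma)-O(\varepsilon)-o(1))$. Since $\omega_2(\sigma)$ has a positive limit, letting $\varepsilon\to0$ gives $x\le r\omega_1(\sigma)+o(1)$.

Suppose $c_1c_2\ge1$. For large $n$, the risk of $sP_{\hU}A'$ is at most $\sigma^2(r-2sx+C's^2/\varepsilon)$, where $C'=r(2+c_2)$. The choice $s=\varepsilon x/C'$ gives $\sigma^2(r-\varepsilon x^2/C')$. For the enlarged sample, both squared cosines are at most $2\varepsilon+o(1)$, so the risk is at least $r\sigma^2(1-4\varepsilon^2-o(1))$. Thus $\limsup x^2\le4rC'\varepsilon$, and $x\to0$.

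In both cases, $\E\fro{\tU^T\hU}^2=r-x\ge r(1-\omega_1(\sigma))-o(1)$. The argument for $\hV$ is symmetric.
\end{proof}

\end{document}
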